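# When Does a Lempel-Ziv Perceptron Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the dictionary form of MDL-PA, an online classifier that keeps one Lempel-Ziv dictionary per class and appends margin-violating samples to it. Suppose that reference dictionaries of length $m$ encode every sample in at most $k$ phrases under its own class and in at least $\gamma$ more under the other. We show that the worst-case number of mistakes is $m^{\Theta(k^2/\gamma)}$ for margins between order $k$ and order $k^2$. A polynomial bound therefore requires a margin *quadratic* in the compressed length. If samples may also copy from themselves, the mistake count instead jumps from $m^{\Omega(k)}$ to $O(m)$ at a margin of order $k^2\log n$, where $n$ is the sample length. The weakness lies in the prediction rule. A learner that also appends its mistakes, but counts matching substrings instead of phrases, makes at most $n^3m^{O(k/\gamma+\log^* n)}$ mistakes. This follows from a sparse linear approximation of Lempel-Ziv code length by substring counts, accurate to any relative error. The exponent $k/\gamma$ is necessary for margin-based and statistical query methods.

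## 1 Introduction

A compressor can serve as a classifier: prime one copy with each class, and assign a sample to the copy that encodes it most briefly [2, 4]. Hurwitz, Raff, and Nicholas [6] recently made this rule online. Their practical algorithm, MDL-PA, appends a sample to the dictionary of its class whenever that dictionary fails to win by a prescribed code-length margin. It is a perceptron with concatenation in place of vector addition. They prove a mistake bound for an idealized update on explicit distributions, and note that the proof does not cover the dictionary algorithm used in their experiments.

The classical perceptron converges whenever some weight vector separates the data with a margin [11]. We ask the corresponding question: *if some pair of dictionaries classifies a stream with a code-length margin, how many mistakes does appending make?* The difficulty is that a sample may quote material typical of the other class. Appending it helps its own dictionary, but also makes that dictionary a stronger competitor on the other class.

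We make three contributions. **(1)** We determine the exponent in the mistake bound of MDL-PA up to a constant factor (Theorems 1 and 2). The lower bound holds on i.i.d. data over six symbols, whichever samples are stored or evicted. For self-referential parsing we locate an abrupt threshold in the margin (Theorem 3). **(2)** We prove that the phrase count relative to any dictionary is within a factor $1+\varepsilon$ of a sparse linear function of substring counts (Theorem 4). **(3)** We deduce that changing only the prediction rule lowers the exponent from $k^2/\gamma$ to $k/\gamma+\log^* n$ (Theorem 5), and show that the term $k/\gamma$ is needed (Theorem 6). In the worst case, a substring perceptron learns Lempel-Ziv classifiers exponentially faster than Lempel-Ziv does.

We review earlier work in §2, fix the model in §3, analyze MDL-PA in §4, study the new prediction rule in §5, and conclude in §6.

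## 2 Background and related work

**Classification with dictionaries.** Parsing one sequence into substrings of another is the cross-parsing of Ziv and Merhav [17], also called relative Lempel-Ziv [9]. Its classical guarantees are asymptotic and assume Markov or other weakly dependent sources [1, 17]. Kosoy [8] bounds next-symbol prediction mistakes by the LZ77 size of a single sequence, a setting with no competing class models. We know of no earlier mistake bound for the dictionary algorithm of [6] under separability by dictionaries.

**Compressors and feature spaces.** Sculley and Brodley [14] proposed that compression-based similarity works in an implicit space of substring features. Raskhodnikova, Ron, Rubinfeld, and Smith [12] showed that counts of distinct substrings determine LZ77 size within a logarithmic factor, and Lemma 2 adapts their argument. For cross-parsing, Theorem 4 attains a factor $1+\varepsilon$ with a linear function. The all-substrings kernel is studied by Vishwanathan and Smola [16], who evaluate it in linear time.

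**Tools.** Theorem 4 uses the distributed independent set algorithm of Schneider and Wattenhofer [13] and the shifting technique [5]. Konrad and Zamaraev [7] cut interval graphs at such independent sets to approximate maximum independent set locally. Our additional step turns locality into sparsity over substrings. Theorem 3 uses the strings of Shibata and Fujie [15], whose LZ77 size grows by a logarithmic factor when a prefix is deleted.

## 3 Separability by reference dictionaries

Samples are strings in $\Sigma^n$ with $n\ge2$. Labels are $y\in\{0,1\}$, and $\bar y=1-y$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, and $\log^*$ is the iterated logarithm.

A *parse* of $x$ with dictionary string $D$ cuts $x$ into phrases, each a single symbol or a substring of $D$. The code length $L_D(x)$ is the least number of phrases. The *self-referential* length $L^+_D(x)$ also allows a phrase that has an occurrence starting earlier in $x$. With an empty dictionary, it is the LZ77 size $z(x)$. These quantities model codes with fixed-width tokens. We use $L$ unless $L^+$ is specified.

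MDL-PA [6, Algorithm 1] starts with empty dictionaries $D^0,D^1$ and has a parameter $\rho\ge0$. It predicts the class with the shorter code, with ties going to class 0. On learning the label $y$, it appends $x$ to $D^y$ if it erred or if $L_{D^{\bar y}}(x)-L_{D^y}(x)<\rho$. Every update therefore satisfies
$$L_{D^y}(x)\ \ge\ L_{D^{\bar y}}(x)-\rho. \tag{1}$$

**Assumption 1** ($(m,k,\gamma)$-separability). *Here $m\ge2$ and $k,\gamma\ge1$ are integers, and $|\Sigma|\le m$. There are strings $R^0,R^1$ of length at most $m$ such that every labeled sample $(x,y)$ in the stream satisfies*
$$L_{R^y}(x)\le k,\qquad L_{R^{\bar y}}(x)\ge L_{R^y}(x)+\gamma .$$

This assumption always makes the stream learnable in principle. The halving algorithm [10], run over all pairs of references in exponential time, makes $O(m\log m)$ mistakes.

## 4 MDL-PA needs a quadratic margin

We first measure progress by how well a dictionary covers its reference.

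**Lemma 1** (Covering potential). *Suppose samples with $L_R(x)\le k$ are appended to $D$ one at a time. At most $|R|$ of them have $L_D(x)>3k$ just before being appended. The same holds for $L^+$.*

Proof in Appendix A.1.

**Theorem 1** (Convergence). *Under Assumption 1 with $\gamma\ge4k$ and $\rho\le\gamma/(4k)$, MDL-PA makes at most*
$$2m^{2\lceil 8k^2/\gamma\rceil}$$
*updates, and hence at most that many mistakes. If $\gamma\ge12k^2$, it makes at most $2m$.*

Proof in Appendix A.2.

One factor of $k$ arises because a single phrase of the competing dictionary can do the work of $k$ reference phrases. This loss is real, and better management of the dictionaries cannot avoid it. Call a learner *length-based* if it predicts using only the past and numbers $L_D(x_t)$, where each $D$ is a concatenation of earlier samples. It may consult any number of such dictionaries, chosen adaptively or at random.

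**Theorem 2** (Matching lower bound). *Let $k\le\gamma\le ck^2$ and $m\ge k$. There are a number $N\ge m^{ck^2/\gamma}$ and a distribution on labeled samples over six symbols, whose support satisfies Assumption 1, with the following property. On an i.i.d. stream, every length-based learner errs in round $t$ with probability at least $\frac12(1-t/N)$.*

Proof in Appendix A.3.

Such a learner makes at least $N/8$ mistakes in expectation. The theorem covers MDL-PA with any $\rho$, any policy for evicting samples, and the offline rule that stores everything. With Theorem 1, it gives the worst-case mistake count $m^{\Theta(k^2/\gamma)}$ for $4k\le\gamma\le ck^2$. The hard classes can be told apart by counting one letter, so the obstacle is the use of code lengths.

### 4.1 Self-referential parsing

Under $L^+$, a substring of a sample can cost more than the whole sample. We control this with a monotone proxy. Define
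$$H^+_R(x)=\sum_u |u|^{-2},$$
summed over the distinct substrings $u$ of $x$ that have length at least 2 and do not occur in $R$. Define $H_R(x)$ in the same way, counting each $u$ once per occurrence in $x$.

**Lemma 2** (Logarithmic approximation). *For $|x|\le n$,*
$$H^+_R(x)\le L^+_R(x)\ln n,\qquad L^+_R(x)=O\big(H^+_R(x)+\log n\big).$$
*The same inequalities relate $H_R$ and $L_R$.*

Proof in Appendix A.4.

**Theorem 3** (Threshold with self-references). *Use $L^+$ in both the learner and Assumption 1.*

*(i) If $\gamma\ge Ck^2\log n$ and $\rho\le k$, then MDL-PA makes at most $2m$ updates.*

*(ii) Let $k\ge C$ and $k^5\le m\le2^k$. Consider any deterministic learner that predicts the class with the shorter code, where $D^y$ is always some concatenation of earlier class-$y$ samples. There is a stream satisfying Assumption 1, with $n=O(k^3)$ and $\gamma\ge ck^2\log n$, on which it errs in each of the first $m^{ck}$ rounds.*

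Proof in Appendix A.5.

Here a constant factor in the margin separates a linear mistake bound from an exponential one.

## 5 Counting matches instead of phrases

Let $\phi_u(x)$ be the number of occurrences of the nonempty string $u$ in $x$. Then $\langle\phi(x),\phi(x')\rangle$ counts the pairs of matching substring occurrences in $x$ and $x'$. Algorithm 1 keeps the storage and the update of MDL-PA with $\rho=0$, but scores a class by its matches. It is the perceptron with the all-substrings kernel.

> **Algorithm 1** Match counting
>
> Start with empty dictionaries $D^0,D^1$.
>
> **for** each labeled sample $(x_t,y_t)$ **do**
>
> 1. Compute $S_y=\sum_{x'\text{ stored in }D^y}\langle\phi(x_t),\phi(x')\rangle$ for $y=0,1$.
> 2. Predict $\hat y_t=\arg\max_y S_y$.
> 3. If $\hat y_t\ne y_t$, append $x_t$ to $D^{y_t}$.

Every function of nonempty strings is linear in $\phi$, but a mistake bound needs a weight vector of small norm. An exact representation of $L_R$ can involve strings of arbitrarily many phrases, because changing one symbol can shift all later phrase boundaries. A small relative error removes this long-range dependence.

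**Theorem 4** (Sparse linearization). *For every dictionary $R$ and all integers $n\ge2$ and $T\ge1$, there is a vector $v$ such that*
$$L_R(x)\ \le\ \langle v,\phi(x)\rangle\ \le\ (1+1/T)\,L_R(x)\qquad\text{whenever }|x|\le n .$$
*Moreover, for some $s=2T+O(\log^* n)$, we have $|v_u|\le4s$ for all $u$, and $v_u=0$ whenever $L_R(u)>s$.*

Proof in Appendix A.6.

**Theorem 5** (Mistake bound for match counting). *Under Assumption 1, Algorithm 1 makes at most*
$$n^3\,m^{O(k/\gamma+\log^* n)}$$
*mistakes. If $\gamma\ge Ck\log n$, it makes $O(mn^3/\gamma^2)$ mistakes. The second bound also holds for streams separable under $L^+$, provided each $\phi_u$ is replaced by $\min(\phi_u,1)$.*

*Proof.* We use the perceptron theorem [11]. If $\|\phi(x)\|^2\le Q$ and $(-1)^y\langle v,\phi(x)\rangle\ge\eta>0$ throughout the stream, then there are at most $Q\|v\|^2/\eta^2$ mistakes. Each substring length contributes at most $n^2$ to $\|\phi(x)\|^2$, so we may take $Q=n^3$.

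Apply Theorem 4 to $R^0$ and $R^1$ with $T=\lceil2k/\gamma\rceil$, obtaining $v^0$ and $v^1$. For $v=v^1-v^0$,
$$(-1)^y\langle v,\phi(x)\rangle\ \ge\ L_{R^{\bar y}}(x)-(1+1/T)L_{R^y}(x)\ \ge\ \gamma-k/T\ \ge\ \gamma/2 .$$
At most $m^{2s}$ strings have $L_{R^y}(u)\le s$, by fact (F3) of Appendix A. Hence $\|v\|^2\le64s^2m^{2s}$, which gives the first bound.

For the second bound, the function $H_{R^1}-H_{R^0}$ is linear in $\phi$. Its weights vanish except on substrings of $R^0$ or $R^1$, so their squared norm is at most $2m\sum_{\ell\ge2}\ell^{-4}\le m$. By Lemma 2, its margin is at least $\Omega(\gamma)-O(k\log n)$, which is $\Omega(\gamma)$ for large $C$. The same argument applies to $H^+$ with the clipped features. □

The exponent $k/\gamma$ is not an artifact of this kernel. Dictionaries can compute parities through the alignment of their phrases.

**Theorem 6** (The exponent $k/\gamma$ is necessary). *Let $k\ge8\gamma$ and $m\ge Ck^3$. There are a distribution on samples of length $O(k)$ and $N\ge m^{ck/\gamma}$ labelings of its support, each satisfying Assumption 1, such that the following hold.*

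*(i) If a feature map into the unit ball separates every one of these labelings with margin $\eta$, using unit weight vectors, then $1/\eta^2\ge N/2$.*

*(ii) Learning these labelings to error $1/4$ from statistical queries of tolerance $N^{-1/3}$ takes at least $N^{1/3}/2$ queries.*

Proof in Appendix A.7.

### 5.1 Comparison of the two prediction rules

Table 1 collects the bounds. At $\gamma=4k$, for example, the wrong reference needs at least five times as many phrases as the right one. MDL-PA can then make $m^{\Omega(k)}$ mistakes, while match counting makes at most $n^3m^{O(\log^* n)}$.

Table 1: Worst-case guarantees under Assumption 1. Lower bounds hold in the ranges of Theorems 2 and 3.

| | MDL-PA | Match counting |
|---|---|---|
| Mistakes under $L$ | $m^{\Theta(k^2/\gamma)}$ | $n^3m^{O(k/\gamma+\log^* n)}$ |
| Margin for a polynomial bound under $L$ | $\Theta(k^2)$ | $O(k\log n)$ |
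| Margin for a polynomial bound under $L^+$ | $\Theta(k^2\log n)$ | $O(k\log n)$ |

## 6 Conclusion

Appending mistakes to a Lempel-Ziv dictionary obeys a perceptron convergence theorem, but the bound is polynomial only for margins at least quadratic in the compressed length. A parse records whether a substring has been seen and ignores how often. Counting matches uses that information and lowers the required margin to nearly linear. It remains open whether the $\log^* n$ term in Theorem 4 can be removed.

## A Proofs

We use three facts about $L$. The first two follow by trimming, joining, or splitting phrases.

- **(F1)** If $u$ is a substring of $x$, then $L_D(u)\le L_D(x)$. A string covered by $j$ possibly overlapping phrases has cost at most $j$.
- **(F2)** $L_D(uu')\le L_D(u)+L_D(u')\le L_D(uu')+1$.
- **(F3)** If $|R|,|\Sigma|\le m$, then at most $m^{2s}$ strings have $L_R\le s$. Indeed, counting the empty string, there are at most $\binom m2+m+1\le m^2$ possible phrases.

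In Appendices A.3 and A.5, put $h=\lfloor\log_2(m/4)\rfloor$. Let $\Delta$ be a de Bruijn string containing every binary word of length $h$. Its length is $2^h+h-1\le m/2-1$, and every $w\in\{0,1\}^{hb}$ has $L_\Delta(w)\le b$.

### A.1 Proof of Lemma 1

Maintain a family of intervals that covers the positions of $R$, each spelling a single symbol or a substring of $D$. Start with the $|R|$ singletons.

Suppose $L_D(x)>3k$, and take a parse of $x$ with $R$ that has at most $k$ phrases. Some phrase copies an interval $I$ of $R$ that cannot be covered by three members of the family. Otherwise we could replace each phrase copied from $R$ by at most three phrases valid for $D$, and keep all other phrases, including self-copies. That would give $L_D(x)\le3k$.

In a smallest cover of $I$, at most two members contain an endpoint of $I$. So at least two members lie inside $I$. Once $x$ is appended, $I$ spells a substring of $D$, and we replace those members by $I$. The family still covers $R$ and has become smaller. This can happen at most $|R|$ times. □

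### A.2 Proof of Theorem 1

Consider an update on $(x,y)$. A phrase of $x$ copied from $D^{\bar y}$ has length at most $n$, so its source meets at most two stored samples. By (F1) and (F2), it costs at most $2k$ under $R^{\bar y}$. Hence
$$\gamma<L_{R^{\bar y}}(x)\le2k\,L_{D^{\bar y}}(x).$$
With $g=\gamma/(4k)\ge1$, inequality (1) gives $L_{D^y}(x)>g$. If $\gamma\ge12k^2$, then $g\ge3k$, and Lemma 1 allows at most $m$ updates per class.

In general, put $s=\lceil2k/g\rceil=\lceil8k^2/\gamma\rceil$. Group an optimal parse of $x$ with $R^y$ into at most $\lceil k/s\rceil\le\lceil g/2\rceil\le g$ blocks, each of at most $s$ phrases. Since $L_{D^y}(x)>g$, some block does not occur in $D^y$. It occurs there in all later rounds. By (F3), each class has at most $m^{2s}$ updates. □

### A.3 Proof of Theorem 2

**Construction.** The hypothesis forces $k\ge1/c$. Set
$$\ell=\lfloor k/2\rfloor,\qquad p=\Big\lceil\frac{\gamma}{\ell-1}\Big\rceil,\qquad b=\Big\lfloor\frac{k}{2p+6}\Big\rfloor-1 .$$
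For small $c$, we have $b\ge1$ and $b=\Omega(k^2/\gamma)$. Let $N=2^{hb}$. The alphabet is $\{0,1,\mathsf A,\mathsf B,\triangleright,\#\}$, and $\pi$ exchanges the letters $\mathsf A$ and $\mathsf B$. For $w\in\{0,1\}^{hb}$, define
$$x^0_w=\triangleright\,w\,(\mathsf A^\ell w)^{p+1}\,\mathsf B^\ell w,\qquad x^1_w=\pi(x^0_w).$$
The distribution draws $w$ and $y$ independently and uniformly, and outputs $(x^y_w,y)$.

**Separability.** Take $R^0=\mathsf A^\ell\#\Delta$ and $R^1=\pi(R^0)$, both of length at most $m$. Then
$$L_{R^0}(x^0_w)=1+(p+3)L_\Delta(w)+(p+1)+\ell\le(p+3)(b+1)+\ell\le k,$$
$$L_{R^1}(x^0_w)=1+(p+3)L_\Delta(w)+(p+1)\ell+1 .$$
The difference is $p(\ell-1)\ge\gamma$. Class 1 is symmetric.

**Indistinguishability.** Let $D$ be a concatenation of samples whose binary words all differ from $w$. We claim that $L_D(x^0_w)=L_D(x^1_w)$.

The maximal binary runs of $D$ are those words, so $w$ does not occur in $D$. Let $u$ be a substring of $x^y_w$ that occurs in $D$. If $u$ contains neither letter, then $\pi(u)=u$. Otherwise, since $u$ contains no full copy of $w$, it is a run of one letter with possibly empty binary strings on either side. Its occurrence in $D$ then lies inside a block $w'\mathsf A^\ell w'$ or $w'\mathsf B^\ell w'$ of one stored sample. Every sample contains both blocks, so $\pi(u)$ also occurs in $D$. Thus $\pi$ maps parses of either string to parses of the other, proving the claim.

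In round $t$, the word $w$ is new with probability at least $1-t/N$. Given the past and a new $w$, every length available to the learner is the same for both labels. It then errs with probability $1/2$. □

### A.4 Proof of Lemma 2

Write $L,H$ for either pair of quantities. Call an interval of $x$ *illegal* if it cannot be a phrase. Under $L^+$, the illegal intervals are the leftmost occurrences of the substrings of length at least 2 that are absent from $R$. So in both models, $H$ is the sum of $|I|^{-2}$ over illegal intervals $I$. Any interval containing an illegal interval is illegal.

Fix an optimal parse. Every illegal interval crosses a phrase boundary, so at most $\ell L$ of them have length $\ell$. Therefore $H\le L\sum_{\ell=2}^n1/\ell\le L\ln n$.

Conversely, the union of two consecutive phrases is illegal, by optimality. This gives $\lfloor L/2\rfloor$ disjoint illegal intervals. Call one of length $\lambda$ *interior* if $x$ has at least $2\lambda$ symbols on each side of it. Passing an interval that fails this test on the left multiplies the length of the prefix read so far by more than $3/2$. The right side is symmetric. Hence all but $O(\log n)$ of the intervals are interior.

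To an interior interval of length $\lambda$ starting at $i$, assign the $\lambda^2$ intervals with start in $(i-\lambda,i]$ and length in $(2\lambda,3\lambda]$. They lie in $x$ and contain it, so they are illegal, and they contribute at least $1/9$ to $H$. An interval is assigned only to disjoint subintervals of at least a third of its length, hence at most three times. So at most $27H$ intervals are interior, and $L\le54H+O(\log n)$. □

### A.5 Proof of Theorem 3

**Part (i).** The function $H^+_R$ cannot increase on passing to a substring. By Lemma 2, every substring $u$ of a class-$\bar y$ sample therefore has $L^+_{R^{\bar y}}(u)=O(k\log n)$.

Take an optimal parse of a class-$y$ sample $x$ with $D^{\bar y}$. Split each dictionary phrase into at most two such substrings, and replace these by their parses with $R^{\bar y}$. Self-copies remain valid. Thus
$$\gamma<L^+_{R^{\bar y}}(x)\le O(k\log n)\,L^+_{D^{\bar y}}(x).$$
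For large $C$, this gives $L^+_{D^{\bar y}}(x)>4k$. By (1), every update has $L^+_{D^y}(x)>3k$, and Lemma 1 applies.

**Part (ii): construction.** By [15, Theorems 8 and 9], for each power of two $\mu\ge8$ there are strings $P,U'$ of length $\mu^2-1$ with $z(PU')\le8\mu-12$ and $z(U')=\Omega(\mu\log\mu)$. Choose $\mu\in(k/40,k/20]$, and let $U$ be $U'$ followed by two distinct new symbols. Then
$$|PU|=2\mu^2,\qquad z(PU)\le k-1,\qquad z(U)=\Omega(k\log k).$$

Put $p=b=\lfloor k/4\rfloor$. For $1\le i\le p$ and $y\in\{0,1\}$, let $P^y_iU^y_i$ be copies of $PU$ over pairwise disjoint new alphabets. For $w\in\{0,1\}^{hb}$, put $\beta=\triangleright w\#w$. The class-$y$ samples are
$$B^y_w=\beta\,\beta U^y_1\,\beta U^y_2\cdots\beta U^y_p,\qquad A^y_i=V^y_i\,P^{\bar y}_iU^{\bar y}_i .$$
Here $V^y_i$ consists of distinct new symbols and pads $A^y_i$ to the length $n=|B^y_w|=O(k^3)$. Let $R^y$ be the concatenation of $\Delta$, all $U^y_i$, and all $V^y_i$. The references have length at most $m/2+O(k^4)\le m$, and the alphabet has size $O(k^4)\le m$.

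In $B^y_w$, the two symbols at a border between a $\beta$ and a $U^y_i$ form a pair that occurs only once. So no self-copy crosses such a border.

**Separability.** Under $R^y$, the sample $A^y_i$ costs at most $1+z(PU)\le k$. The sample $B^y_w$ costs at most $b+3$ for its first $\beta$ and $2p$ for the rest, hence at most $k$.

The reference $R^{\bar y}$ has no symbol of any $U^y_i$ or $V^y_i$. Under it, each $U^y_i$ in $B^y_w$ must be parsed on its own, so $B^y_w$ costs at least $p\,z(U)$. The sample $A^y_i$ costs at least $|V^y_i|=n-2\mu^2\ge p\,z(U)-2\mu^2$. The margin is therefore $\Omega(k^2\log k)=\Omega(k^2\log n)$.

**Indistinguishability.** Suppose $D$ contains every $U^0_i$ and $U^1_i$, but not $w$. We claim that, for both labels,
$$L^+_D(B^y_w)=L^+_D(\beta\beta)+2p-1. \tag{2}$$
For the upper bound, use one phrase for each block after $\beta\beta$.

For the lower bound, no phrase contains both a $\#$ and a symbol of some $U^y_i$. Such a phrase would contain $w$ and cross a border, so it could be neither a dictionary phrase nor a self-copy. Mark the first symbol of every $U^y_i$, and every $\#$ after $U^y_1$. These $2p-1$ marks lie in distinct phrases, none of which meets the prefix $Q=\beta\triangleright w\#$. Hence the cost is at least $L^+_D(Q)+2p-1$.

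The last phrase of a parse of $Q$ cannot start in the first $\beta$. If it did, it would contain $w$, and also the only $\triangleright$ of $Q$ that has a predecessor, so it would have no source. We may therefore replace it by a self-copy that reaches the end of $\beta\beta$. This gives $L^+_D(\beta\beta)\le L^+_D(Q)$ and proves (2).

**The adversary.** Call $D^y$ *complete* if it stores every $A^y_i$ and at least one $B^y_w$. A complete dictionary contains all $U^0_i$ and all $U^1_i$. If $D^y$ is incomplete, some class-$y$ sample $x$ shares no symbol with it, so $L^+_{D^y}(x)=z(x)$. In each round, one of three cases holds.

1. $D^1$ is incomplete. Present such an $x$ of class 1. Since $L^+_{D^0}(x)\le z(x)$, the learner predicts 0.
2. $D^1$ is complete and $D^0$ is not. Present such an $x$ of class 0. Its last two symbols are two phrases without a dictionary, but form one phrase under $D^1$. Hence $L^+_{D^1}(x)<z(x)$, and the learner predicts 1.
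3. Both are complete. Choose a word $w$ not used before, which therefore occurs in neither dictionary. By (2), $B^0_w$ and $B^1_w$ receive the same prediction. Present the one that is misclassified.

An unused word exists in each of the first $2^{hb}=m^{\Omega(k)}$ rounds. □

### A.6 Proof of Theorem 4

Write $L=L_R$. We cut $x$ at random, locally determined positions. We then show that the expected total cost of the pieces has the required linear form.

**Step 1: local anchors.** For $|x|\le n$, let $\Gamma(x)$ be the graph on the positions of $x$ in which $i<j$ are adjacent when $x[i..j]$ occurs in $R$. The graph of a substring is the corresponding induced subgraph. The edges of a path from $i$ to $j$, viewed as intervals, cover $[i,j]$. So (F1) gives
$$L(x[i..j])\le\operatorname{dist}(i,j)\qquad(i<j). \tag{3}$$
Every phrase is a clique. By (3), a ball of radius $d\ge1$ is covered by $2d$ cliques, so its independent sets have size at most $2d$.

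Schneider and Wattenhofer [13] prove that, on graphs with such a fixed bound on independent sets in balls, a deterministic distributed algorithm finds a maximal independent set in $O(\log^* n)$ rounds. The graph has $n$ vertices with distinct $O(\log n)$-bit identifiers, and we pad with isolated vertices if necessary. Thus there is a radius $r=O(\log^* n)$, with $r\ge1$, such that membership of a vertex in the set is a function of its labeled ball of radius $r$.

Give position $i$ the identifier $i+\sigma\bmod n$, with $\sigma$ uniform. Call the members of the resulting set *anchors*. A phrase contains at most one anchor, so there are at most $L(x)$ anchors.

An interval containing at most $T$ anchors costs at most $2T+2$. To see this, note that each non-anchor is adjacent to an anchor, and hence to the nearest anchor on that side. An anchor together with its neighbors on one side is a valid phrase. So the interval is covered by two phrases per anchor inside it, and by one phrase from the nearest outside anchor on each side.

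**Step 2: random cuts.** Choose $\theta$ uniformly modulo $T$. Cut $x$ just before its $j$-th anchor whenever $j\equiv\theta$. Let $G(x)$ be the expected sum of the costs of the pieces, over $\sigma$ and $\theta$, with $G=0$ on the empty string. The expected number of cuts is at most $L(x)/T$, so (F2) gives
$$L(x)\le G(x)\le(1+1/T)L(x). \tag{4}$$
Summing over intervals $J$, we also have
$$G(x)=\sum_J\Pr[J\text{ is a piece of }x]\;L(x[J]). \tag{5}$$

Each piece has at most $T$ anchors, so only intervals with $L(x[J])\le2T+2$ contribute. Moreover, given $\sigma$, the probability that $J=[i,j]$ is a piece depends only on which of the positions $i,\dots,j+1$ are anchors, and on which ends of $x$ the interval touches. The number of earlier anchors does not matter, because $\theta$ is uniform.

**Step 3: the weights.** For a single symbol $u$, put $v_u=G(u)$. For $|u|=\ell$ with $2\le\ell\le n$, put
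$$v_u=G(u)-G(u[1..\ell-1])-G(u[2..\ell])+G(u[2..\ell-1]). \tag{6}$$
Longer strings get weight zero. The sum of $v_{x[i..j]}$ over all $i\le j$ telescopes to $G(x)$. So $\langle v,\phi(x)\rangle=G(x)$, and (4) is the claimed approximation.

**Step 4: cancellation.** Let $s=2T+2r+2$, and suppose $L(u)>s$. Expand the four terms of (6) by (5). Let the three shorter strings inherit their positions and identifiers from $u$. This is allowed because the inherited identifiers are again a uniform shift. Fix $\sigma$ and an interval $J=[i,j]$ with $L(u[J])\le2T+2$. By (F2), the part of $u$ before $J$ or the part after $J$ costs at least $r+1$.

Suppose the part after $J$ does. By (F1) and (3), position $\ell$ is at distance more than $r$ from every position up to $j+1$. Deleting it changes none of their balls, and hence none of their anchor statuses. The part after $J$ has at least two symbols, so $J$ does not touch the right end before or after the deletion. Thus $J$ contributes equally to $G(u)$ and $G(u[1..\ell-1])$. In the same way, it contributes equally to $G(u[2..\ell])$ and $G(u[2..\ell-1])$, both contributions being zero if $i=1$.

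If instead the part before $J$ costs at least $r+1$, the same argument applies to the deletion of position 1. In either case the four contributions of $J$ cancel. Therefore $v_u=0$.

Finally, if $L(u)\le s$, each value of $G$ in (6) lies in $[0,2s]$, by (4) and (F1). So $|v_u|\le4s$. □

### A.7 Proof of Theorem 6

**Construction.** Put $d=\lfloor k/(4\gamma)\rfloor-1\ge k/(12\gamma)$ and $q=\lfloor m/20\rfloor$. The alphabet is $\{1,\dots,q\}\cup\{\mathsf a,\mathsf e,\mathsf p,\#\}$. Draw $i_1,\dots,i_d$ independently and uniformly from $\{1,\dots,q\}$, and set
$$W=(\mathsf a\,i_1i_1\,\mathsf a)\cdots(\mathsf a\,i_di_d\,\mathsf a),\qquad x=(\mathsf pW\,\mathsf pW\,\mathsf{pe})^\gamma .$$

Fix $\theta\in\{0,1\}^q$. Each reference is a list of words separated by $\#$. Both list $\mathsf{aa}$ and, for every $i$, the words $\mathsf ai$, $ii$, and $i\mathsf a$. Both also list $\mathsf aii$ and $ii\mathsf a$ when $\theta_i=1$. In addition, $R^0$ lists $\mathsf{pe}$ and $R^1$ lists $\mathsf{pa}$. Each has length at most $17q+6\le m$.

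**The references compute a parity.** Call block $j$ of $W$ *active* if $\theta_{i_j}=1$, and let $S$ be the number of active blocks. Every pair of adjacent symbols of $W$ is a valid phrase. The only longer phrases are the two overlapping triples in each active block, so a parse uses at most $S$ triples.

The greedy parse starts a phrase at the first or second symbol of every block. It therefore uses exactly $S$ triples, and only its last phrase can be a single symbol. It is thus optimal. The same reasoning applies to $\mathsf pW$ under $R^1$, so
$$L_{R^0}(\mathsf pW)=1+\Big\lceil\frac{4d-S}2\Big\rceil,\qquad L_{R^1}(\mathsf pW)=\Big\lceil\frac{4d+1-S}2\Big\rceil .$$
The first exceeds the second by $S\bmod2$. Every $\mathsf p$ in $x$ starts a phrase, so costs add, and
$$L_{R^0}(x)-L_{R^1}(x)=\gamma\,\big(2(S\bmod2)-1\big).$$
Both costs are at most $\gamma(4d+4)\le k$. Hence the labeling $y=S\bmod2$ satisfies Assumption 1.

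**Nearly orthogonal labelings.** Write $f_\theta(x)=(-1)^S$. By independence,
$$\mathbb E[f_\theta f_{\theta'}]=\Big(\frac1q\sum_i(-1)^{\theta_i+\theta_i'}\Big)^d .$$
Choose $N=\lfloor q^{d/12}\rfloor$ vectors $\theta$ at random. By Hoeffding's inequality, the inner average for a given pair exceeds $q^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt q/2}$. For large $C$, we have $d\le q^{1/3}$, $N\ge16$, and $N^2e^{-\sqrt q/2}<1$. So for some choice, all pairwise correlations have absolute value at most $q^{-d/4}\le N^{-3}$.

Blum et al. [3] show that if a class contains $N\ge16$ functions with these correlations, then learning it to error below $1/2-N^{-3}$ takes at least $N^{1/3}/2$ queries of tolerance $N^{-1/3}$. This proves (ii).

Part (i) is the standard spectral argument. The Gram matrix of the $f_\theta$ has largest eigenvalue at most 2. If a feature map $\psi$ into the unit ball separates $f_\theta$ with margin $\eta$, then $\|\mathbb E[f_\theta\psi]\|\ge\eta$. Applying the eigenvalue bound to each coordinate of $\psi$ gives
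$$N\eta^2\le\sum_\theta\|\mathbb E[f_\theta\psi]\|^2\le2\,\mathbb E\|\psi\|^2\le2 .$$
□

## B Limitations

We measure code length in phrases, use an unbounded window, and do not let a source run from the dictionary into the sample. Entropy coding and heuristic match finding, as in `zstandard`, are not modeled. We treat two classes, samples of equal length, and exactly separable streams.

Theorems 3(ii) and 6 use growing alphabets, and the threshold in Theorem 3 is shown to be tight only when $n$ is polynomial in $k$. Theorems 4 and 6, and the first bound of Theorem 5, are proved for $L$ and not for $L^+$. Theorem 6 constrains margin-based and statistical query methods, not all efficient algorithms.

All bounds are worst-case. We report no experiments, and the results do not say which prediction rule performs better on text or malware.
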